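# Doubly Robust Sequential Monitoring of Treatment Effects with Biased Data Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online estimator of a treatment effect should be doubly robust, tolerate unrepresentative data batches, and support sequential testing. We ask whether these properties can hold at once. For the online augmented weighting estimator of Shi and Luo (2021) they do not. Even when the outcome model is correct and the pooled data are a random sample, the interim statistics can be nearly independent, and if the order of arrival responds to earlier outcomes the type I error can approach one. We construct a one-pass estimator that has all three properties and stores $O(p^2)$ numbers for $p$ regressors. Under any adaptive order of arrival, its error for the average effect among the first $N$ units is of order $N^{-1/2}+\{p\log(1+N/p)+\epsilon_1\epsilon_2\}/N$, where $\epsilon_1,\epsilon_2$ are the cumulative approximation errors of the two working models. This rate is minimax optimal, including the logarithm. If either model is correct and $p\log N=o(\sqrt N)$, ordinary alpha-spending boundaries are asymptotically exact, with a plain sum of squares as the variance.

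## 1 Introduction

Safety surveillance re-estimates a treatment effect whenever new records arrive, often without access to the earlier records. Building on the renewable estimation of Luo and Song (2020), Shi and Luo (2021) showed how to update G-computation, inverse probability of treatment weighting (IPTW) and augmented IPTW (AIPTW) estimators from summary statistics. Their framework has three attractions. AIPTW needs only one of its two working models to be correct. Individual batches may be biased, provided that the pooled data are a random sample. The Wald statistic can be monitored by alpha spending (Lan and DeMets, 1983).

However, these features are treated separately, and an interim analysis sees only the biased batches that have arrived so far. We address three questions: (i) does the sequential test keep its level in this situation; (ii) if not, can another estimator with the same order of storage do so, whichever model is correct; and (iii) what is the best possible accuracy?

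### 1.1 Biased batches in safety surveillance

Vaccines reach priority groups first, and priorities are revised as adverse events are reported. The composition of a batch can therefore depend on earlier outcomes. We call this *feedback*. With or without feedback, the fit of a wrong working model need not converge, because the population to which it is fitted keeps changing.

Existing methods address parts of this problem. Efficient estimators of a fixed parameter have independent increments (Scharfstein et al., 1997). Other estimators can be transformed to have them if they are jointly asymptotically normal (Van Lancker et al., 2022; Tsiatis and Davidian, 2025), but feedback can destroy normality. Online one-step estimators (van der Laan and Lendle, 2014) and asymptotic confidence sequences (Waudby-Smith et al., 2024) rely, in observational studies, on consistent estimation of both nuisance functions. Methods for adaptively collected data use known propensities (Hadad et al., 2021) or a correct linear outcome model (Deshpande et al., 2018).

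For independent and identically distributed data and a single analysis, inference with one wrong model is well developed (Vermeulen and Vansteelandt, 2015; Benkeser et al., 2017; Tan, 2020; Bonvini et al., 2024). In that setting, Newey and Robins (2018), Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain sharper error bounds by separating approximation error from stochastic error. These results use a common distribution for all observations, which is unavailable here.

### 1.2 Statistical contributions

Let $\epsilon_1$ and $\epsilon_2$ be the Euclidean distances, over the first $N$ units, from the true outcome regression and propensity score to their working models. A wrong model typically has distance of order $\sqrt N$. The usual analysis bounds $N$ times the bias of AIPTW by roughly $(\sqrt p+\epsilon_1)(\sqrt p+\epsilon_2)$. With one wrong model this is $\sqrt{pN}$, which is no smaller than the noise.

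Our contributions are: (i) an estimator that removes the cross terms in this product, at all times and for all adaptive orders of arrival; (ii) a matching minimax lower bound; (iii) variance guarantees when only one model is correct; (iv) a doubly robust sequential test and confidence band; and (v) examples quantifying the failure of the existing test. The estimator applies defensive forecasting (Vovk et al., 2005) to a sequential version of the bias-reducing equations of Vermeulen and Vansteelandt (2015).

Section 2 presents the method and its properties. Section 3 gives the examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methods

### 2.1 Setting and review of the online estimating equation

Records $O_t=(X_t,A_t,Y_t)$ have binary treatment $A_t$ and binary outcome $Y_t$. We process them one at a time, so batches may have any size. Let $(\mathcal F_t)$ be a filtration such that $O_1,\dots,O_{t-1}$ and $X_t$ are $\mathcal F_{t-1}$-measurable. Write $I_{at}=1(A_t=a)$ and
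$$
\pi_{at}=\mathbb P(A_t=a\mid\mathcal F_{t-1}),\qquad w^*_{at}=1/\pi_{at},\qquad \mu_{at}=\mathbb E(Y_t\mid A_t=a,\mathcal F_{t-1}).
$$
Under consistency and no unmeasured confounding given $\mathcal F_{t-1}$, the conditional effect for unit $t$ is $\tau_t=\mu_{1t}-\mu_{0t}$. As in Waudby-Smith et al. (2024), the target is the running average $\Delta_t=t^{-1}\sum_{s\le t}\tau_s$. We assume nothing about how $X_t$ is chosen.

**Example 1 (Biased batches).** A random sample of size $N$ is released in an order determined by the covariates of all units and by the records already released. Put all covariates in $\mathcal F_0$. Then $\pi_{at}$ and $\mu_{at}$ are the population nuisance functions evaluated at $X_t$, and $\Delta_N$ is within $O_p(N^{-1/2})$ of the population average effect.

Let $x_t\in\mathbb R^p$ be an observed $\mathcal F_{t-1}$-measurable vector containing the regressors of both working models. These models are
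$$
\mu_{at}\approx G(\beta_a^\top x_t),\qquad w^*_{at}\approx H(\alpha_a^\top x_t),\qquad H(v)=1+e^v .
$$
The second is the logistic propensity model when $\alpha_0=-\alpha_1$.

**Assumption 1 (Boundedness and overlap).** We have $\|x_t\|\le1$. There are known compact intervals $\mathcal U,\mathcal V$ such that $G:\mathcal U\to[0,1]$ is twice continuously differentiable with $G'>0$, and $\mu_{at}=G(u^*_{at})$, $w^*_{at}=H(v^*_{at})$ for some $u^*_{at}\in\mathcal U$, $v^*_{at}\in\mathcal V$.

For the linear link $G(u)=1/2+u$ on $[-1/2,1/2]$, the only restriction on the nuisance functions is a known overlap bound. For $\beta=(\beta_0,\beta_1)$ and $\alpha=(\alpha_0,\alpha_1)$, define the approximation errors by
$$
\epsilon_{1t}(\beta)^2=\sum_{a}\sum_{s\le t}(u^*_{as}-\beta_a^\top x_s)^2,\qquad
\epsilon_{2t}(\alpha)^2=\sum_{a}\sum_{s\le t}(v^*_{as}-\alpha_a^\top x_s)^2 .
$$
Throughout, $c$ and $C$ are positive constants that depend only on $G,\mathcal U,\mathcal V$ and may change from line to line.

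Shi and Luo (2021) stack the estimating functions for the nuisance parameters and the effect. Let $U_j(\theta)$ be the sum over batch $j$ and $\dot U_j$ its Jacobian. Their estimate $\tilde\theta_b$ solves
$$
\sum_{j<b}\dot U_j(\tilde\theta_j)(\tilde\theta_b-\tilde\theta_{b-1})+U_b(\tilde\theta_b)=0. \tag{1}
$$
Their Wald statistic uses a sandwich variance in which batch $j$ is evaluated at $\tilde\theta_j$.

### 2.2 A strategy for doubly robust monitoring

Equation (1) uses accumulated derivatives to revise the contributions of old records. We instead choose each new prediction so that these accumulated derivatives stay small. Old contributions then need no revision.

For a candidate $\eta=(u_0,u_1,v_0,v_1)$ in the box $\mathcal K=\mathcal U^2\times\mathcal V^2$, put $m_a=G(u_a)$ and $w_a=H(v_a)$. Define the residual vector
$$
r_t(\eta)=\big(I_{0t}(Y_t-m_0),\ I_{1t}(Y_t-m_1),\ 1-I_{0t}w_0,\ 1-I_{1t}w_1\big)^\top .
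$$
Let $z_t(\eta)\in\mathbb R^{10p+8}$ stack, over $a=0,1$, the four blocks
$$
G'(u_a)(x_t,u_a),\quad H'(v_a)(x_t,v_a),\quad w_am_a(1-m_a),\quad \frac{w_a}{w_{1-a}}(w_0x_t,\ w_1x_t,\ x_t,\ w_0m_0+w_1m_1). \tag{2}
$$
The first two blocks control the bias, and the last two control the variance.

With $z_s=z_s(\eta_s)$ and $r_s=r_s(\eta_s)$, we store
$$
S_t=\sum_{s\le t}z_sr_s^\top,\qquad V_t=I+\sum_{s\le t}z_sz_s^\top .
$$
Before reading $(A_t,Y_t)$, form $F_t(\eta)=S_{t-1}^\top V_{t-1}^{-1}z_t(\eta)\in\mathbb R^4$. Choose $\eta_t\in\mathcal K$ by any measurable rule such that
$$
F_{tj}(\eta_t)(\eta_j-\eta_{tj})\le 1/t\qquad\text{for all }\eta\in\mathcal K,\ j=1,\dots,4. \tag{3}
$$
This is the equation $F_t(\eta)=0$, with a numerical tolerance and an allowance for solutions on the boundary.

Such a rule exists. By Brouwer's theorem, the map sending $\eta$ to the projection of $\eta+F_t(\eta)$ onto $\mathcal K$ has a fixed point, at which the left side of (3) is at most zero. By continuity, any fixed dense sequence in $\mathcal K$ contains a solution of (3), and we may take the first.

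Let $m_{at},w_{at}$ be the predictions given by $\eta_t$. The estimator is
$$
\hat\Delta_t=\frac1t\sum_{s\le t}\phi_s,\qquad \phi_s=\sum_{a}(2a-1)\{m_{as}+I_{as}w_{as}(Y_s-m_{as})\}.
$$
Each update needs $O(p^2)$ operations and one four-dimensional search. The procedure does not use the horizon, the approximation errors, or knowledge of which model is correct.

### 2.3 Finite and large sample properties

Write $t(\hat\Delta_t-\Delta_t)=M_t+B_t$, where $M_t=\sum_{s\le t}\{\phi_s-\mathbb E(\phi_s\mid\mathcal F_{s-1})\}$ is a martingale with bounded increments. The cumulative bias is
$$
B_t=\sum_{s\le t}b_s,\qquad b_s=-\sum_a(2a-1)\pi_{as}(\mu_{as}-m_{as})(w^*_{as}-w_{as}). \tag{4}
$$

**Theorem 2.1.** *Under Assumption 1, for each $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge1$ and all $\alpha,\beta$,*
$$
|B_t|\le C\big\{p\log(1+t/p)+\log(2/\delta)+\|\alpha\|^2+\|\beta\|^2+\epsilon_{1t}(\beta)\,\epsilon_{2t}(\alpha)\big\}.
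$$

**Remark 2.1.1.** If either model is correct, the product vanishes and the other coefficient vector can be set to zero. For fixed $p$, the scaled error is then a martingale plus $O(\log t)$. The other nuisance function may change arbitrarily with time and with past data. No condition on the eigenvalues of the design is needed.

**Remark 2.1.2.** The regressors may include predictions from arbitrary online learners, on the link scale. The bound then also contains the usual product of those learners' errors as a special case.

The next result shows that the bound cannot be improved, even with access to all raw data. Let $\mathcal P$ be the class of streams of length $N$ that satisfy Assumption 1 and admit nonrandom $\alpha,\beta$ with $\|\alpha\|^2+\|\beta\|^2\le3p$, $\epsilon_{1N}(\beta)\le\epsilon_1$ and $\epsilon_{2N}(\alpha)\le\epsilon_2$ almost surely.

**Theorem 2.2.** *Suppose that $0$ is interior to $\mathcal U$ and $\mathcal V$ and that $G(0)=1/2$. For $3\le p\le N$ and $0\le\epsilon_1,\epsilon_2\le\sqrt N$, put*
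$$
\mathcal R=\frac1{\sqrt N}+\frac{p\log(1+N/p)+\epsilon_1\epsilon_2}{N}.
$$
*Then, with the infimum over all estimators,*
$$
c\,\mathcal R\le\inf_{\check\Delta}\sup_{\mathcal P}\mathbb E|\check\Delta-\Delta_N|\le\sup_{\mathcal P}\mathbb E|\hat\Delta_N-\Delta_N|\le C\,\mathcal R .
$$

For the asymptotic results, the stream and $p$ may depend on the horizon $N$, while $G,\mathcal U,\mathcal V$ are fixed.

**Assumption 2 (Double robustness).** There are $\alpha,\beta$, possibly depending on $N$, such that
$$
p\log N+\|\alpha\|^2+\|\beta\|^2+\epsilon_{1N}(\beta)\epsilon_{2N}(\alpha)=o_p(\sqrt N).
$$

This holds if either model is correct with coefficients of squared norm $O(p)$ and $p\log N=o(\sqrt N)$. Conversely, if $p\log N/\sqrt N\to\infty$, Theorem 2.2 rules out worst-case risk of order $N^{-1/2}$ even when both models are correct.

We next compare $\sigma_t^2=\sum_{s\le t}\operatorname{var}(\phi_s\mid\mathcal F_{s-1})$ with the variance of estimators that know the propensity score. For $\mathcal F_{s-1}$-measurable $h$, their summands have the form
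$$
\psi_s(h)=(I_{1s}w^*_{1s}-I_{0s}w^*_{0s})Y_s-(A_s-\pi_{1s})h .
$$
Let $\nu_s(h)=\operatorname{var}\{\psi_s(h)\mid\mathcal F_{s-1}\}$. The oracle AIPTW estimator, which knows both nuisance functions, uses $h^*_s=\sum_aw^*_{as}\mu_{as}$. For $\gamma=(\gamma_0,\gamma_1,\gamma_2)$, put $h^\gamma_s=\sum_aw^*_{as}\gamma_a^\top x_s+\gamma_2^\top x_s$.

**Theorem 2.3.** *Under Assumptions 1 and 2, the following hold uniformly in $t\le N$.*

1. *If $\epsilon_{1N}(\beta)=o_p(\sqrt N)$, then $\sigma_t^2\le\sum_{s\le t}\nu_s(h^*_s)+o_p(N)$.*
2. *If $\epsilon_{2N}(\alpha)=o_p(\sqrt N)$, then $\sigma_t^2\le\min_{\|\gamma\|\le\Gamma}\sum_{s\le t}\nu_s(h^\gamma_s)+o_p(N)$ for every fixed $\Gamma$.*
3. *If both conditions hold, then $t\hat\Delta_t=\sum_{s\le t}\psi_s(h^*_s)+o_p(\sqrt N)$.*

**Remark 2.3.1.** With a correct outcome model, the variance is asymptotically no larger than that of the oracle. With a correct propensity model, part 2 is a sequential counterpart of the variance minimization of Cao et al. (2009). Its comparison class contains IPTW and AIPTW with linear outcome models, and $\gamma_2$ accounts for the gain from fitting the propensity score by maximum likelihood. In Example 1, part 3 makes the final estimate efficient for the population effect, because the oracle sum does not depend on the order.

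### 2.4 Sequential testing

A zero population effect does not imply a zero effect among the early arrivals. We therefore test $H_0:\tau_s=0$ for all $s$, and give a confidence band for $\Delta_t$ that allows heterogeneous effects. Put
$$
Q_t=\sum_{s\le t}\phi_s^2,\qquad Z_t=t\hat\Delta_t/\sqrt{Q_t}.
$$

**Theorem 2.4.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\sum_{s\le N}\tau_s^2=o_p(N)$, as under $H_0$ and local alternatives, then on an extension of the probability space there are standard Brownian motions $W=W_N$ such that*
$$
\max_{t\le N}\big|N^{-1/2}\,t(\hat\Delta_t-\Delta_t)-W(Q_t/N)\big|\overset p\to0 .
$$
2. *For arbitrary $\tau_s$ and every continuous, positive, nondecreasing function $f$,*
$$
\limsup_{N\to\infty}\mathbb P\big\{t|\hat\Delta_t-\Delta_t|\ge\sqrt Nf(Q_t/N)\text{ for some }t\le N\big\}\le\mathbb P\{|W(q)|\ge f(q)\text{ for some }q\ge0\}.
$$

**Remark 2.4.1.** Fix $0<q_1<\dots<q_J$ and take look $j$ when $Q_t$ first exceeds $q_jN$. If batch sizes are $o(N)$, one may wait until the end of that batch. Under $H_0$, the statistic at look $j$ is $W(q_j)/\sqrt{q_j}+o_p(1)$. Standard alpha-spending boundaries thus have asymptotically exact level when the last look is reached with probability tending to one, and are otherwise conservative. Part 2 permits any schedule of looks. For instance, the boundary $f(q)=[(q+1)\log\{(q+1)/\delta^2\}]^{1/2}$ of Robbins (1970) gives simultaneous asymptotic coverage of at least $1-\delta$.

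## 3 Type I error of the existing test

We now examine the Wald statistic $\tilde Z_j$ obtained from (1) after batch $j$, for either G-computation or AIPTW. Both scenarios below are instances of Example 1. The outcome is Bernoulli$(1/2)$ and independent of $(X,A)$, so $H_0$ holds. The outcome model is a least squares regression on $x=(1,R^\top)^\top$ in each arm, and is correct. The propensity model has only an intercept, and is wrong. We write $e_j$ for the coordinate vectors and set $e_0=0$.

**Scenario 1 (no feedback).** A covariate $L$ is uniform on $\{1,\dots,J\}$, and batch $j$ consists of the units with $L=j$. Fix $\varrho\in(0,1/2)$. Given $L$, with probability $\varrho$ the vector $R$ is uniform on $\{-\varrho,\varrho\}^J$ and the propensity score is $1/2$. Otherwise $R=Le_L-(L-1)e_{L-1}$ and the propensity score is $\varrho^4$.

**Scenario 2 (feedback).** The covariate $X=(L,\zeta,\zeta')$ is uniform on $\{1,\dots,k\}\times\{-1,1\}\times\{-1,0,1\}$. Let $R=\zeta e_L$ and $\mathbb P(A=1\mid X)=1/2+\zeta\zeta'/4$. Batch 1 consists of the units with $\zeta'=0$. Let $s_l\in\{-1,1\}$ be the sign of $\sum_iR_{il}(2Y_i-1)$ over that batch, with zero counted as positive. Batch 2 consists of the units with $\zeta'=s_L$, and batch 3 of the rest.

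**Theorem 3.1.** *In Scenario 1, for any positive boundaries $\lambda_1,\dots,\lambda_J$,*
$$
\lim_{\varrho\to0}\lim_{N\to\infty}\mathbb P(|\tilde Z_j|\ge\lambda_j\text{ for some }j)=1-\prod_{j=1}^J\{2\Phi(\lambda_j)-1\},
$$
*where $\Phi$ is the standard normal distribution function. In Scenario 2, with $\xi_0,\dots,\xi_k$ independent standard normal,*
$$
\tilde Z_2\overset d\to\sqrt{29/30}\;\xi_0-\frac1{\sqrt{30k}}\sum_{l=1}^k|\xi_l| .
$$

By the inequality of Šidák (1967), the first limit is the largest rejection probability possible for jointly normal statistics with standard margins. For the ten-look boundary of Pocock (1977) at level $0.05$, where $\lambda_j=2.555$, it is about $0.10$.

In Scenario 2 the bias is of order $\sqrt k$ standard errors, so the cross term $\sqrt{pN}$ of Section 1.2 is attained. The type I error of a single planned look tends to one as $k$ grows, although all propensity scores lie in $[1/4,3/4]$. The pooled-data estimators have the same limits, so the failure is not caused by online updating. Theorem 2.4 applies to both scenarios for each fixed $\varrho$ or $k$, after rescaling the regressors.

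## 4 Discussion

Double robustness, biased batches and sequential testing are compatible if the nuisance predictions are chosen with monitoring in mind. The resulting estimator needs the same order of storage as the online estimating equation and attains the minimax rate.

The method requires a known overlap bound, and a record's arrival must not depend on its own outcome. The constants deteriorate with poor overlap or a flat link, as with rare events under a logistic model. We have not studied numerical performance or fast solvers for (3). Both would be needed before use in routine surveillance.

## Appendix

### A.1 Proof of Theorem 2.1

A bar over a variable with index $t$ denotes its conditional mean given $\mathcal F_{t-1}$. The following lemma uses the quadratic recursion of Lai and Wei (1982); compare the self-normalized bound of Abbasi-Yadkori et al. (2011).

**Lemma A.1.** *Let $\rho_t$ be $\mathcal F_t$-measurable with $|\rho_t|\le\kappa$. Put $R_t=\sum_{s\le t}z_s\rho_s$ and $f_t=z_t^\top V_t^{-1}R_{t-1}$. If $f_t\bar\rho_t\le\kappa/t$ for all $t$, then with probability at least $1-\delta$, for all $t$,*
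$$
R_t^\top V_t^{-1}R_t\le\kappa^2\log\det V_t+2\kappa(1+\log t)+2\kappa^2\log(1/\delta).
$$

*Proof.* Let $\Lambda_t=R_t^\top V_t^{-1}R_t$ and $\ell_t=z_t^\top V_t^{-1}z_t\in[0,1)$. The rank-one update formulas give
$$
V_{t-1}^{-1}=V_t^{-1}+\frac{V_t^{-1}z_tz_t^\top V_t^{-1}}{1-\ell_t},\qquad \det V_{t-1}=(1-\ell_t)\det V_t. \tag{5}
$$
Hence $\Lambda_t\le\Lambda_{t-1}-f_t^2+2f_t\rho_t+\kappa^2\ell_t$ and $\sum_{s\le t}\ell_s\le\log\det V_t$. Summing,
$$
\Lambda_t\le\sum_{s\le t}\{2f_s(\rho_s-\bar\rho_s)-f_s^2\}+2\kappa(1+\log t)+\kappa^2\log\det V_t .
$$
Since $f_s$ is $\mathcal F_{s-1}$-measurable, Hoeffding's lemma shows that the exponential of $(2\kappa^2)^{-1}$ times the first sum is a supermartingale. By Ville's inequality, that sum stays below $2\kappa^2\log(1/\delta)$ with probability at least $1-\delta$. ∎

*Step 1: the residuals are nearly orthogonal to $z_s$.* The components of $\bar r_t$ are $\pi_{at}d_{at}$ and $\pi_{at}d'_{at}$, where
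$$
d_{at}=\mu_{at}-m_{at},\qquad d'_{at}=w^*_{at}-w_{at}.
$$
Let $\eta^*_t=(u^*_{0t},u^*_{1t},v^*_{0t},v^*_{1t})\in\mathcal K$. By the mean value theorem, $\bar r_{tj}$ equals $\eta^*_{tj}-\eta_{tj}$ times a factor in $[0,C]$. For $\rho_t=r_{tj}$, (5) gives $f_t=(1-\ell_t)F_{tj}(\eta_t)$. Thus (3) implies $f_t\bar\rho_t\le C/t$, and the lemma applies. It also applies to $\rho_t=r_{tj}-\bar r_{tj}$, whose conditional mean is zero.

Use the lemma for these eight sequences, each with probability $\delta/8$. Since $\|z_s\|\le C$ and $z_s$ has dimension $10p+8$, the arithmetic–geometric mean inequality gives $\log\det V_t\le Cp\log(1+t/p)$. Also $\log t\le p\log(1+t/p)$.

Put $K_t=p\log(1+t/p)+\log(2/\delta)$. By the triangle inequality, $\sum_{s\le t}z_s\bar r_{sj}$ has $V_t^{-1}$-norm at most $C\sqrt{K_t}$. By Cauchy–Schwarz, with probability at least $1-\delta$, for all $t$, all $j$ and all vectors $g$,
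$$
\Big|\sum_{s\le t}(g^\top z_s)\bar r_{sj}\Big|\le C\sqrt{K_t}\,\Big\{\|g\|^2+\sum_{s\le t}(g^\top z_s)^2\Big\}^{1/2}. \tag{6}
$$
The rest of the proof is deterministic on this event.

*Step 2: prediction errors.* Fix $t,\alpha,\beta$ and an arm $a$, and suppress $a$ in time-indexed quantities. Sums run over $s\le t$. Write
$$
K=K_t+\|\alpha\|^2+\|\beta\|^2,\qquad D^2=\sum d_s^2,\qquad D'^2=\sum d_s'^2,
$$
and abbreviate $\epsilon_1=\epsilon_{1t}(\beta)$, $\epsilon_2=\epsilon_{2t}(\alpha)$. Let $\hat d_s=G'(u_s)(u^*_s-u_s)$. Because $G'$ is bounded above and away from zero and $G''$ is bounded,
$$
\hat d_sd_s\ge cd_s^2,\qquad|\hat d_s|\le C|d_s|,\qquad|\hat d_s-d_s|\le Cd_s^2. \tag{7}
$$

Let $y_s=G'(u_s)(\beta_a^\top x_s-u_s)$. By the first block of (2), $y_s=g^\top z_s$ for a vector with $\|g\|^2=1+\|\beta_a\|^2$. Moreover, $\sum(y_s-\hat d_s)^2\le C\epsilon_1^2$. Therefore (6) gives
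$$
\Big|\sum\pi_sy_sd_s\Big|+\Big|\sum\pi_sy_sd'_s\Big|\le C\sqrt K(\sqrt K+D+\epsilon_1). \tag{8}
$$
As $\pi_s\ge c$, it follows from (7), (8) and Cauchy–Schwarz that
$$
cD^2\le\sum\pi_s\hat d_sd_s\le C\sqrt K(\sqrt K+D+\epsilon_1)+C\epsilon_1D .
$$
Solving this quadratic inequality, and repeating the argument with $H$ and the second block of (2), yields
$$
D\le C(\sqrt K+\epsilon_1),\qquad D'\le C(\sqrt K+\epsilon_2). \tag{9}
$$

*Step 3: the bias.* Decompose $d_s=y_s+(\hat d_s-y_s)+(d_s-\hat d_s)$. Using (7)–(9) and $|d'_s|\le C$,
$$
\Big|\sum\pi_sd_sd'_s\Big|\le\Big|\sum\pi_sy_sd'_s\Big|+C\epsilon_1D'+CD^2\le C(K+\epsilon_1^2+\epsilon_1\epsilon_2).
$$
Decomposing $d'_s$ instead gives the bound $C(K+\epsilon_2^2+\epsilon_1\epsilon_2)$. Take the smaller bound, use $\min(\epsilon_1^2,\epsilon_2^2)\le\epsilon_1\epsilon_2$, and add the two arms in (4). ∎

### A.2 Proof of Theorem 2.2

For the upper bound, integrate the tail bound of Theorem 2.1 and use $\mathbb E|M_N|\le C\sqrt N$. For the lower bound it suffices to treat the three terms separately. In all constructions $\mu_{0t}=1/2$.

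*The term $N^{-1/2}$.* Take $x_t=e_1$ and $\pi_{1t}=1/2$. Compare $\mu_{1t}=G(0)$ with $\mu_{1t}=G(cN^{-1/2})$. For small $c$, the Kullback–Leibler divergence is at most $1/2$, while the targets differ by a constant times $N^{-1/2}$. Le Cam's two-point bound gives the claim.

For the other terms, let $P_0\in\mathcal P$ have $\pi_{at}=\mu_{at}=1/2$, so that $\Delta_N=0$. Suppose a prior on $\mathcal P$ gives the data the same marginal law as $P_0$, and let $\mathbb E'$ denote expectation over the prior and the data. Then
$$
2\sup_{\mathcal P}\mathbb E|\check\Delta-\Delta_N|\ge\mathbb E'|\check\Delta|+\mathbb E'|\check\Delta-\Delta_N|\ge|\mathbb E'\Delta_N|. \tag{10}
$$

*The term $\epsilon_1\epsilon_2/N$.* This is the standard random-sign construction (Robins et al., 2009; Balakrishnan et al., 2023). Take $X_t=t$, $x_t=0$ and independent uniform signs $\zeta_t$. Set
$$
\pi_{1t}=\tfrac12+h\zeta_t,\qquad\mu_{1t}=\tfrac12+g(\zeta_t-2h),\qquad g=\frac{c\epsilon_1}{\sqrt N},\quad h=\frac{c\epsilon_2}{\sqrt N}.
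$$
For small $c$, every such stream is in $\mathcal P$, with $\alpha=\beta=0$. We have $\mathbb E'\pi_{1t}=1/2$ and $\mathbb E'(\pi_{1t}\mu_{1t})=1/4$, so the marginal law is $P_0$. Since $\mathbb E'\Delta_N=-2gh$, (10) gives the claim.

*The term $p\log(1+N/p)/N$.* Here both models are correct and we use feedback. Choose $r\in(0,1/4]$ with $[-2r,2r]\subset\mathcal U\cap\mathcal V$. There are $k=p-2$ strata of $n=\lfloor N/k\rfloor$ consecutive units, and any remaining units have $x_t=0$. A unit in stratum $j$ has $X_t=x_t=(e_j/2,y,y')$, with $e_j\in\mathbb R^k$ and $y,y'\in[-r,r]$. Set
$$
\pi_{1t}=\operatorname{expit}(\theta_j-y'),\qquad\mu_{1t}=G(\theta_j-y),\qquad\theta\in[-r,r]^k .
$$
These are the working models with $\beta_0=0$, $\beta_1=(2\theta,-1,0)$ and $\alpha_0=-\alpha_1=(2\theta,0,-1)$. Their squared norms sum to at most $3p$. Give the $\theta_j$ independent priors with density $r^{-1}\cos^2\{\pi\theta_j/(2r)\}$.

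Let $\mathbb E_t$ denote posterior expectation given the first $t-1$ records. Choose $y'$ so that $\mathbb E_t\pi_{1t}=1/2$, and then choose $y$ so that $\mathbb E_t(\pi_{1t}\mu_{1t})=1/4$. In each equation the left side is continuous, is at least the right side at $-r$, and is at most the right side at $r$. Hence solutions exist.

The resulting covariates depend only on past records. Under the mixture, $(A_t,Y_t)$ is uniform on $\{0,1\}^2$ given the past. The marginal law is therefore that of the stream $P_0$ with the same covariate rule and all coefficients zero.

The two equations also give
$$
\mathbb E_t\tau_t=-2\operatorname{cov}_t(\pi_{1t},\mu_{1t})\le-c\operatorname{var}_t(\theta_j).
$$
For the inequality, write the covariance as half the expected product of differences at two independent posterior draws. Both functions of $\theta_j$ have derivatives bounded below by a positive constant.

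The van Trees inequality (Gill and Levit, 1995) states that, for a smooth likelihood and a smooth prior vanishing at its endpoints, the Bayes squared error is at least the reciprocal of the prior information plus the expected Fisher information. Here the prior information is $\pi^2/r^2$. The first $i$ records of a stratum have Fisher information at most $Ci$, because the covariate rule does not involve $\theta$ and the scores are bounded martingale differences. The expected posterior variance after these records is thus at least $c/(i+1)$. Consequently
$$
-N\,\mathbb E'\Delta_N\ge ck\sum_{i=0}^{n-1}\frac1{i+1}\ge ck\log(1+n)\ge cp\log(1+N/p),
$$
where the last step uses $k\ge p/3$ and $1+n\ge\max(2,N/p)$. Now apply (10). ∎

### A.3 Proof of Theorem 2.3

Take $\delta=1/N$ in Section A.1. By (6), sums of the form $\sum_{s\le t}(g^\top z_s)\bar r_{sj}$ are $O_p(\sqrt{K_NN})=o_p(N)$, uniformly over $t\le N$ and $g$ of bounded norm. Since $\mathbb E\{\psi_s(h^*_s)\mid A_s,\mathcal F_{s-1}\}=\tau_s$, we also have
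$$
\nu_s(h)=\sum_aw^*_{as}\mu_{as}(1-\mu_{as})+\pi_{0s}\pi_{1s}(h-h^*_s)^2. \tag{11}
$$

*Part 1.* By (9) and Cauchy–Schwarz, $\sum_{s\le N}|d_{as}|=o_p(N)$. Replacing $m_{as}$ by $\mu_{as}$ in $\phi_s$ therefore changes $\sigma_t^2$ by $o_p(N)$. After this replacement, the conditional variance is $\sum_a\pi_{as}w_{as}^2\mu_{as}(1-\mu_{as})$. The identity $\pi w^2-w^*=-2w\pi d'-\pi d'^2$ gives
$$
\sigma_t^2-\sum_{s\le t}\nu_s(h^*_s)\le-2\sum_a\sum_{s\le t}w_{as}\mu_{as}(1-\mu_{as})\,\pi_{as}d'_{as}+o_p(N).
$$
Replace $\mu_{as}(1-\mu_{as})$ by $m_{as}(1-m_{as})$, at a further cost $o_p(N)$. The multiplier of $\pi_{as}d'_{as}$ is now the third block of (2), so the sum is $o_p(N)$.

*Part 2.* Now $\sum_{s\le N}|d'_{as}|=o_p(N)$. Replacing $w_{as}$ by $w^*_{as}$ turns $\phi_s$ into $\psi_s(h_s)$ with $h_s=\sum_aw^*_{as}m_{as}$, and changes $\sigma_t^2$ by $o_p(N)$. By (11),
$$
\nu_s(h_s)-\nu_s(h^\gamma_s)\le2\pi_{0s}\pi_{1s}(h^\gamma_s-h_s)(h^*_s-h_s)=2\sum_a\frac{w^*_{as}}{w^*_{1-a,s}}(h^\gamma_s-h_s)\,\pi_{as}d_{as}.
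$$
In the multiplier of $\pi_{as}d_{as}$, replace each $w^*$ by $w$. The total cost is $o_p(N)$, uniformly over $\|\gamma\|\le\Gamma$. The multiplier becomes the inner product of $(\gamma,-1)$ with the fourth block of (2), so the sum is again $o_p(N)$.

*Part 3.* The process $\sum_{s\le t}\{\phi_s-\psi_s(h^*_s)\}-B_t$ is a martingale. Its predictable variation at $N$ is at most $C\sum_{a,s}(d_{as}^2+d_{as}'^2)$. This is $o_p(N)$ and at most $CN$, so its expectation is $o(N)$. Doob's inequality and Theorem 2.1 complete the proof. ∎

### A.4 Proof of Theorem 2.4

Let $\xi_s=M_s-M_{s-1}$ and $[M]_t=\sum_{s\le t}\xi_s^2$. The Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1) represents a copy of $M$ as $M_t=W_0(T_t)$, with $W_0$ a Brownian motion. In a filtration $(\mathcal G_t)$ to which $M$ and $T$ are adapted,
$$
\mathbb E(T_s-T_{s-1}\mid\mathcal G_{s-1})=\mathbb E(\xi_s^2\mid\mathcal G_{s-1}),\qquad\mathbb E\{(T_s-T_{s-1})^2\mid\mathcal G_{s-1}\}\le C\,\mathbb E(\xi_s^4\mid\mathcal G_{s-1}).
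$$
Thus $T_t-[M]_t$ is a martingale, and Doob's inequality gives $\max_{t\le N}|T_t-[M]_t|=O_p(\sqrt N)$. Drawing $(W_0,T)$ from its conditional law given $M$ places it on an extension of the original space.

Put $W(q)=N^{-1/2}W_0(Nq)$. We have $[M]_N\le CN$, and Theorem 2.1 gives $\max_{t\le N}|B_t|=o_p(\sqrt N)$. By uniform continuity of Brownian paths on compact intervals,
$$
\max_{t\le N}\big|N^{-1/2}t(\hat\Delta_t-\Delta_t)-W([M]_t/N)\big|=o_p(1). \tag{12}
$$

Next, $\phi_s=\xi_s+\tau_s+b_s$, and $\sum_s\xi_s(\tau_s+b_s)$ is a martingale with bounded increments. Hence, uniformly in $t\le N$,
$$
Q_t=[M]_t+\sum_{s\le t}(\tau_s+b_s)^2+O_p(\sqrt N). \tag{13}
$$
By (4) and (9) at $t=N$, we have $\sum_{s\le N}b_s^2\le C\{K+\min(\epsilon_1^2,\epsilon_2^2)\}=o_p(\sqrt N)$. In part 1, therefore, $Q_t=[M]_t+o_p(N)$ uniformly, and (12) gives the result.

In part 2, (13) gives $Q_t\ge[M]_t-o_p(N)$ uniformly. By (12) and the monotonicity and continuity of $f$, a crossing implies $\max_{0\le q\le C}\{|W(q)|-f(q)\}\ge-o_p(1)$. The law of this maximum does not depend on $N$. The upper limit of the crossing probability is thus at most the probability that the maximum is nonnegative. ∎

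### A.5 Proof of Theorem 3.1

*A common expansion.* Induction on $b$ shows that (1) implies
$$
\sum_{j\le b}\{U_j(\tilde\theta_j)+\dot U_j(\tilde\theta_j)(\tilde\theta_b-\tilde\theta_j)\}=0. \tag{14}
$$
For linear G-computation, $U_j$ is affine, so the online and pooled estimates coincide.

In both scenarios each batch has size $n\{1+o_p(1)\}$, where $n$ is $N$ divided by the number of batches. Let $E_j$ be the average of the first $j$ batch distributions; in Scenario 2 it depends on the sign vector $s$, which takes finitely many values. Put
$$
\bar x_j=E_jx,\qquad\Sigma_{aj}=E_j\{1(A=a)xx^\top\},\qquad\omega_j=(2A-1)\,\bar x_j^\top\Sigma_{Aj}^{-1}x .
$$
The true regressions in the two arms are equal. The least squares formula and the law of large numbers therefore give
$$
\tilde\Delta_j=\frac1{jn}\sum\omega_j(Y-\tfrac12)+o_p(n^{-1/2}),\qquad jn\,\widetilde{\operatorname{var}}(\tilde\Delta_j)=\tfrac14E_j\omega_j^2+o_p(1), \tag{15}
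$$
where the sum is over the first $j$ batches.

We check that (15) also holds for AIPTW. The treated fraction has the same limit in every batch. The propensity row of (1) is monotone in the intercept, with slope of order $n$. By induction, all fitted intercepts are within $O_p(n^{-1/2})$ of a common value. The same is true of the regression coefficients. Taylor expansion then shows that the last row of (14) differs from the pooled estimating function by $O_p(1)$.

With a constant working propensity, the augmentation term is a linear combination of the two least squares intercept equations. Its pooled sum vanishes, so the AIPTW and G-computation estimates differ by $O_p(1/n)$. At the limiting parameter, the derivative of the augmentation term with respect to the propensity intercept has mean zero. The limiting sandwich is therefore that of G-computation after adding fixed multiples of other rows to the last row. Such row operations do not change a sandwich variance.

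*Scenario 1.* By (15), the variables $\sqrt n\tilde\Delta_j$ are jointly asymptotically normal with mean zero. For $i\le j$, their covariance is
$$
\frac1{4j}E_i(\omega_i\omega_j)=\frac1{4j}\sum_a\bar x_i^\top\Sigma_{aj}^{-1}\bar x_j .
$$
Here $\bar x_j=(1,(1-\varrho)e_j)$ and $\Sigma_{1j}=\tfrac12\operatorname{diag}(\varrho,\varrho^3I)+O(\varrho^4)$. The treated term of the sum is thus $2\varrho^{-3}\{1(i=j)+O(\varrho)\}$.

For all $i\le j$ we have $\Sigma_{0j}\succeq\tfrac12E_j(xx^\top)\succeq(2J)^{-1}\bar x_i\bar x_i^\top$. By Cauchy–Schwarz, the control term is at most $2J$ in absolute value. The limiting correlation matrix therefore tends to the identity as $\varrho\to0$, which proves the first claim.

*Scenario 2.* Direct calculation gives $\bar x_2=(1,0)$ and
$$
\Sigma_{a2}=\frac12\begin{pmatrix}1&(2a-1)s^\top/(4k)\\(2a-1)s/(4k)&I/k\end{pmatrix},\qquad\omega_2=\frac{32}{15}\Big(2A-1-\frac{s^\top R}4\Big).
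$$
The second moment of $2A-1-s^\top R/4$ is $17/16$ in batch 1 and $13/16$ in batch 2. By (15),
$$
\tilde Z_2=(15n/8)^{-1/2}\sum(2A-1-s^\top R/4)(2Y-1)+o_p(1).
$$
Over batch 1, the sums $n^{-1/2}\sum(2A-1)(2Y-1)$ and $(k/n)^{1/2}\sum R_l(2Y-1)$ converge jointly to independent standard normals $\xi'$ and $\xi_l$. By the choice of $s$, that batch contributes $\xi'-(4\sqrt k)^{-1}\sum_l|\xi_l|$ to the sum divided by $\sqrt n$. Conditionally on batch 1, the contribution of batch 2 converges to $\mathcal N(0,13/16)$ for every $s$. Combining the two normal terms and dividing by $\sqrt{15/8}$ gives the stated limit. ∎
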